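# Mixed membership community detection for weak signal networks with hidden node traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weak signal network there is no spectral gap after the number $K$ of communities, although the degree-corrected mixed membership (DCMM) model has rank $K$. We study a model that generates such networks. The probability of an edge is an unknown smooth function of the community affinity of two nodes and of their hidden traits. The traits may have any finite dimension and may be correlated with the memberships. We prove that the memberships can still be recovered, in polynomial time. If the average degree $d$ is at most a small power of $n$, the error is of order $d^{-1/2}$ and $K$ need not be known. This is the optimal rate under DCMM, and knowing the function and all the traits would not improve it. We also prove that this rate is unattainable in dense networks when the traits have more than four dimensions.

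## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network with $n$ nodes and $K$ overlapping communities. Mixed membership community detection asks for the weight $\pi_i(k)$ that node $i$ puts on community $k$. In the DCMM model [13], nodes $i$ and $j$ are joined with probability $\theta_i\theta_j\pi_i'P\pi_j$. The degree parameter $\theta_i$ is a nuisance. Because it enters as a factor in a matrix of rank $K$, it can be removed by normalizing the rows of the $K$ leading eigenvectors [13, 23]. For fixed $K$ and comparable degrees, the optimal error is of order $d^{-1/2}$, where $d$ is the average degree [12, 17].

Many real networks do not appear to have rank $K$. Jin, Ke and Luo [14] observed that the $(K+1)$-th eigenvector is informative in the Simmons and Caltech networks. Following them, Qing and Wang [20] use this notion.

**Definition 1.1.** Order the eigenvalues of $A$ by magnitude. The network is a *weak signal network* if $1-|\lambda^A_{K+1}/\lambda^A_K|\le0.1$.

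They found that 112 of 320 SNAP ego-networks are of this kind, as is the Coauthorship network of [11]. They proposed Mixed-ISC, which uses $K+1$ eigenvectors. Under DCMM, however, the $(K+1)$-th population eigenvalue is zero, so their analysis treats the extra eigenvector as an error term. A theoretical framework for the generation of weak signal networks is listed as an open problem in [19].

Extra eigenvalues have two natural sources. First, nodes differ in traits such as age or location, as well as in degree. Second, edges need not depend linearly on the affinity $\pi_i'P\pi_j$; an edge of the Coauthorship network, for instance, requires two joint papers. We allow both, and leave their form unspecified:
$$\Pr(A_{ij}=1)=\rho\,F(\theta_i,\theta_j,\pi_i'P\pi_j).\tag{1.1}$$
Here $\theta_i$ is a hidden trait in an unknown $q$-dimensional space, $F$ is unknown, and $\rho$ sets the density. The kernel can have infinite rank, and any prescribed number of its leading eigenfunctions can be independent of the memberships (Proposition 5.1). The question is whether a nuisance can be removed when one knows neither its values nor how it acts.

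We show that it can. Under the conditions of Section 2, a polynomial-time method, Mixed-NC (for *neutral contrasts*), has error at most a constant times
$$d^{-1/2}+(\log n/n)^{1/(2q+2K+6)}.$$
No method does better than $d^{-1/2}$, and in the worst case none does better than $n^{-2/q}$. To our knowledge, no consistent estimator of mixed memberships was known for (1.1), even with a scalar trait. The closest work differs as follows.

- **Known nonlinearity.** Logistic and other known links are treated in [9, 15], and observed covariates in [5].
- **An unknown link of one variable.** The papers [2, 6] study an unknown monotone function of a distance or of a low-rank matrix. Model (1.1) is in general not of either form.
- **Nonparametric heterogeneity.** The econometric models of [3, 8, 22] allow hidden traits with unknown effects, but the variable of interest is observed. Here it is hidden too.
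- **Hidden geometry.** The papers [4, 21] allow geometric structure inside communities, but every node has a single label.

Our main idea is to use *neutral nodes*, which have the same affinity with everyone. Connections to neutral nodes depend only on traits. Differences of connections to two nearby, almost neutral groups are affine in the membership to first order, whatever $F$ is. The other ingredients have precedents: clustering a low-rank approximation [7, 19], degree profiles [1], finding pure nodes as dense clusters [23], nets of vertex clusters [10], and matching nodes by their connection profiles [3, 22].

Section 2 sets up the model and Section 3 describes Mixed-NC. Section 4 states the upper and lower bounds, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Settings and Model

We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,t)$ for a closed ball. Let $K\ge2$, and let $\Sigma$ be the probability simplex with vertices $e_1,\dots,e_K$. The matrix $P$ is symmetric and nonsingular, and $I=[\min P_{kl},\max P_{kl}]$.

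Fix constants $C_0\ge1$, $r_0>0$ and $\kappa\in(0,1]$. The trait space $\Theta$ is a compact connected subset of a Euclidean space. It has dimension $q\ge0$, in the sense that it carries a probability measure $\lambda$ with
$$C_0^{-1}t^q\le\lambda(B(\theta,t))\le C_0t^q\qquad(\theta\in\Theta,\ 0<t\le1).$$
Intervals, cubes, spheres and tori are examples. Put
$$\mathcal U=\Theta\times\Sigma,\qquad D=q+K-1,\qquad \mathcal S_k=\Theta\times\{e_k\},\qquad\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_K .$$

The node types $u_i=(\theta_i,\pi_i)$ are independent with law $\mu$ on $\mathcal U$. Node $i$ is *pure* if $u_i\in\mathcal S$. Given the types, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho W(u_i,u_j)$, where
$$W(u,\tilde u)=F(\theta,\tilde\theta,\pi'P\tilde\pi).$$
The function $F\ge0$ is symmetric in its first two arguments. We assume $0<\rho\le1/(2C_0)$ and set $d=n\rho$. The conditions are as follows.

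**(A1) A neutral membership exists.** There is an $\omega\in\Sigma$ with $P\omega=s_0\mathbf 1$ for some number $s_0$. The ball $B_0=\{\pi:\mathbf 1'\pi=1,\ \|\pi-\omega\|\le r_0\}$ lies in the relative interior of $\Sigma$.

**(A2) Pure nodes occur at every trait.** On each $\mathcal S_k$, $\mu$ has a density with respect to $\lambda$ that lies in $[C_0^{-1},C_0]$.

**(A3) Mixed nodes are diffuse, and some are almost neutral.** For all $x\in\mathcal U$ and $t>0$, we have $\mu(B(x,t)\setminus\mathcal S)\le C_0t^{q+\kappa}$. On $\Theta\times B_0$, $\mu$ has a density with respect to $\lambda\otimes\mathrm{Lebesgue}$ that lies in $[C_0^{-1},C_0]$.

**(A4) Affinity matters.** On $\mathrm{conv}(\Theta)^2\times I$, $F$ is $C^2$, and its derivatives of orders $0,1,2$ are bounded by $C_0$. The function $g(\theta,s)=\max_{\tilde\theta\in\Theta}F(\theta,\tilde\theta,s)$ satisfies $g(\theta,s)-g(\theta,t)\ge(s-t)/C_0$ for $\theta\in\Theta$ and $s\ge t$ in $I$.

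**(A5) Traits matter.** For all $\theta,\theta^*\in\Theta$,
$$\max_{\tilde\theta\in\Theta}|F(\theta,\tilde\theta,s_0)-F(\theta^*,\tilde\theta,s_0)|\ge\|\theta-\theta^*\|/C_0 .$$

Let $\mathcal M$ be the class of pairs $(F,\mu)$ satisfying these conditions, for fixed $\Theta,\lambda,P,C_0,r_0,\kappa$. Our bounds are uniform over $\mathcal M$, so $F$ and $\mu$ may depend on $n$.

By Stiemke's lemma, an interior $\omega$ exists exactly when no membership dominates another, that is, when $P\pi\ge P\pi^*$ coordinatewise forces $\pi=\pi^*$. This holds, for example, if $P$ has equal row sums. Conditions (A2) and (A3) hold if $\theta\sim\lambda$ and, given $\theta$, the membership is drawn from a mixture of the vertices and a Dirichlet law. The mixture weights may be arbitrary functions of $\theta$ that are bounded below. We do not normalize the diagonal of $P$; the common trait space plays that role.

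For $P$ with positive entries, (A4) and (A5) hold in each of the following cases.

- DCMM: $F=\theta\tilde\theta s$, with $\Theta$ a compact interval in $(0,\infty)$.
- $F=f(\theta\tilde\theta s)$ or $F=f(\theta+\tilde\theta+s)$ on such an interval, for any positive $C^2$ function $f$ with positive derivative.
- $F=\exp(-\|\theta-\tilde\theta\|^2)f(s)$, with the same $f$ and with $\Theta$ a cube or a sphere.

Let $\Pi$ have rows $\pi_i'$. The loss is
$$\mathrm{Err}(\hat\Pi)=n^{-1/2}\min_O\|\hat\Pi O-\Pi\|_F,$$
where $O$ ranges over permutation matrices. We set $\mathrm{Err}=\sqrt2$ if $\hat\Pi$ does not have $K$ columns.

## 3 Methodology

Suppose first that $W$ and the sets $\mathcal S_k$ are known, but the coordinates $(\theta,\pi)$ of a type $u$ are not. Three identities then determine $\pi$. The first is
$$\max_{\tilde u\in\mathcal S_k}W(u,\tilde u)=g(\theta,(P\pi)_k).\tag{3.1}$$
These $K$ numbers are equal exactly when $\pi=\omega$, so the neutral nodes can be recognized. The second is
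$$W(u,(\tilde\theta,\omega))=F(\theta,\tilde\theta,s_0).\tag{3.2}$$
By (A5), it tells us which nodes have the same trait. The third gives the derivative of $W(u,\cdot)$ at a neutral type $(\tilde\theta,\omega)$ in any direction $(\vartheta,v)$:
$$L(u)=\nabla_2F(\theta,\tilde\theta,s_0)'\vartheta+\partial_sF(\theta,\tilde\theta,s_0)\,\pi'Pv.\tag{3.3}$$
For fixed $\theta$ this is affine in $\pi$. Hence $L(\theta,\pi)=\sum_k\pi(k)L(\theta,e_k)$, which is a linear system for $\pi$.

Mixed-NC carries this out on groups of similar nodes. Its inputs are $A$, two constants $R$ and $b$, and a number $\epsilon_0\ge0$. Without looking at $A$, split the nodes into sets $V_1,V_2,V_3$ whose sizes differ by at most one. The $m$ nodes of $V_1$ are the *reference nodes*, and the others are the *targets*.

**• Embedding step**

1. Let $\hat d$ be the average degree of the subgraph on $V_1$. Put $\hat\rho=\hat d/m$ and $\epsilon=\max\{\hat d^{-1/2},\epsilon_0\}$. In this subgraph, delete the edges at all nodes of degree above $\hat d^{3/2}$, and call the resulting matrix $A^\circ$. Compute its $R$ leading eigenpairs. Apply $R$-means, with approximation factor 10 [16], to the rows of $[\hat\eta_1,\dots,\hat\eta_R]\,\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_R)$. This gives groups $G_1,\dots,G_R$.

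2. For each target $i$, put $\hat X_i=\hat d^{-1}\big(\sum_{j\in G_r}A_{ij}\big)_{r\le R}$. Tile $\mathbb R^R$ by cubes of side $\epsilon$, called *cells*. Cell $a$ has center $z_a$ and contains $n_a$ targets. For occupied cells $a$ and $\alpha$, let $\hat W_{a\alpha}$ be the edge density between them divided by $\hat\rho$. Only pairs of distinct nodes are counted, and $0/0=0$.

**• Pure and neutral cells hunting step**

3. Call $a$ a *core* cell if $n_a\ge b^{-1}\max_\alpha n_\alpha$. Join two core cells if their centers are within $\sqrt\epsilon$. Let $\mathcal P_1,\dots,\mathcal P_{\hat K}$ be the connected components.

4. For each occupied cell put $t_k(a)=\max_{\alpha\in\mathcal P_k}\hat W_{a\alpha}$ and $\mathrm{sp}(a)=\max_kt_k(a)-\min_kt_k(a)$. Call $a$ a *candidate* if $\mathrm{sp}(a)\le b^2\epsilon$. A candidate is *neutral* if it has at least $1/b$ times as many nodes as the largest candidate. Let $\mathcal Z$ be the set of neutral cells.

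**• Membership reconstruction step**

5. For each occupied cell $a$ and each $k$, choose $a_k\in\mathcal P_k$ to minimize
$$\Delta(a,a_k)=\max_{\alpha\in\mathcal Z}|\hat W_{a\alpha}-\hat W_{a_k\alpha}|.$$

6. Give every node in $a$ the membership $\hat\pi^a$ that solves the linear program
$$\min_{\pi\in\Sigma}\ \max_{\substack{\alpha,\beta\in\mathcal Z\\ \|z_\alpha-z_\beta\|\le b^2\epsilon}}\Big|(\hat W_{a\alpha}-\hat W_{a\beta})-\sum_k\pi(k)(\hat W_{a_k\alpha}-\hat W_{a_k\beta})\Big|,\tag{3.4}$$
where the simplex has $\hat K$ vertices.

To estimate the memberships in $V_1$, repeat the procedure with $V_2$ as the reference set. Permute the columns of the second output to agree best with the first on $V_3$, in Frobenius norm. If a step is undefined, or the two values of $\hat K$ differ, return anything. At most $n$ cells are occupied, so the running time is polynomial in $n$.

## 4 Main results

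Set
$$\epsilon_n=\max\big\{d^{-1/2},\ (\log n/n)^{1/(2D+8)}\big\}.$$
We take $\epsilon_0=(\log n/n)^{1/(2D+8)}$. In the sparse range
$$d\le(n/\log n)^{1/(D+4)},\tag{4.1}$$
we may instead take $\epsilon_0=0$, and then the method uses neither $K$ nor $q$.

In the five lemmas below, $R$ is a sufficiently large constant, $b$ is sufficiently large given $R$, and $\epsilon_n$ is sufficiently small given both. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $\mathcal M$ and $R$ but not on $b$. Those in $O_b(\cdot)$ may also depend on $b$.

The first lemma says that $\hat X_i$ locates $u_i$ to within $\epsilon$ in an unknown coordinate system. Define
$$\psi(u)=\hat d^{-1}\Big(\sum_{j\in G_r}\rho W(u,u_j)\Big)_{r\le R}.$$

**Lemma 4.1.** *With probability at least $1-C/d$ over the reference types and the reference subgraph, $\hat d\asymp d$ and*
$$c\|u-u^*\|\le\|\psi(u)-\psi(u^*)\|\le C\|u-u^*\|\qquad(u,u^*\in\mathcal U).\tag{4.2}$$
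*Given such reference data, every target satisfies*
$$\Pr\big(\|\hat X_i-\psi(u_i)\|\ge t\epsilon\mid u_i\big)\le Ce^{-ct}\qquad(t\ge0).\tag{4.3}$$

In Lemmas 4.2–4.5 we condition on such reference data. We also replace $(\rho,F)$ by $(\hat\rho,\rho F/\hat\rho)$, which preserves the edge probabilities and changes $F$ by a bounded factor. Since $\epsilon\asymp\epsilon_n$,
$$d\epsilon^2\ge c,\qquad n\epsilon^{2D+8}\ge c\log n.\tag{4.4}$$

The pairs $(u_i,\hat X_i)$ of the targets are now i.i.d. For a cell $a$, let $p_a=\Pr(\hat X_i\in a)$, and let $\mu_a$ be the law of $u_i$ given $\hat X_i\in a$. Choose $x_a=(\theta^a,\pi^a)\in\mathcal U$ to minimize $\|z_a-\psi(x)\|$, and put
$$y_a=\|z_a-\psi(x_a)\|,\qquad v_a^2=\int\|u-x_a\|^2\,d\mu_a(u).$$
Call $a$ *large* if $p_a\ge\epsilon^{D+3}$, and *central* if $\|\pi^a-\omega\|\le r_0/2$.

**Lemma 4.2.**

*(a) We have $\sum_ap_av_a^2\le C\epsilon^2$. The cells that are not large have total probability at most $C\epsilon^2$. Every large cell has $v_a\le C\epsilon\log(1/\epsilon)$.*

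*(b) Every cell has $p_a\le C\epsilon^q$, and every central cell has $p_a\le C\epsilon^D$.*

*(c) Let $1\le T\le c\epsilon^{-\kappa}$. If $p_a\ge\epsilon^q/T$, then $v_a+y_a+\mathrm{dist}(x_a,\mathcal S)\le CT\epsilon$. If $a$ is central and $p_a\ge\epsilon^D/T$, then $v_a+y_a\le CT\epsilon$.*

*(d) Let $x=(\theta,\pi)$ be pure, or satisfy $\|\pi-\omega\|\le r_0/4$. There is a cell $a=a(x)$ with $\|x_a-x\|+v_a+y_a\le C\epsilon$. It has $p_a\ge c\epsilon^q$ in the first case and $p_a\ge c\epsilon^D$ in the second.*

Although single nodes are located only to within $\epsilon$, averages over cells are accurate to within $\epsilon^2$. This makes the derivative (3.3) accessible.

**Lemma 4.3.** *With probability at least $1-C/n$, the following hold. Every large cell has $n_a\asymp np_a$, and every other cell has $n_a\le Cn\epsilon^{D+3}$. For all large cells $a,\alpha$,*
$$\Big|\hat W_{a\alpha}-\iint W\,d\mu_a\,d\mu_\alpha\Big|\le C\epsilon^2.\tag{4.5}$$

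The next two lemmas hold on this event.

**Lemma 4.4.**

*(a) We have $\hat K=K$. After relabeling, every $\alpha\in\mathcal P_k$ is large and has $v_\alpha+\|\pi^\alpha-e_k\|\le Cb\epsilon$. Moreover, $a(x)\in\mathcal P_k$ for every $x\in\mathcal S_k$.*

*(b) Every $\alpha\in\mathcal Z$ is large and has $v_\alpha+y_\alpha+\|\pi^\alpha-\omega\|\le Cb^2\epsilon$. Moreover, $a(\theta,\pi)\in\mathcal Z$ whenever $\theta\in\Theta$ and $\|\pi-\omega\|\le b\epsilon$.*

**Lemma 4.5.** *Every large cell satisfies $\|\hat\pi^a-\pi^a\|=O_b(\epsilon+v_a)$.*

These lemmas give the main result.

**Theorem 4.6.** *There is an $R_0=R_0(\mathcal M)$, and for each $R\ge R_0$ a $b_0=b_0(\mathcal M,R)$, such that for $b\ge b_0$ Mixed-NC satisfies*
$$\sup_{(F,\mu)\in\mathcal M}\mathbb E\,\mathrm{Err}(\hat\Pi)^2\le C(\mathcal M,R,b)\left\{\frac1d+\Big(\frac{\log n}n\Big)^{1/(q+K+3)}\right\}$$
*for all $n\ge3$ and all $\rho$. In particular, $K$ and the memberships are estimated consistently whenever $d\to\infty$. In the range (4.1), the mean squared error is $O(1/d)$.*

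**Theorem 4.7.** *The following bounds hold for every estimator, even one that is given $P$, $\rho$, $\mu$ and all the traits.*

*(a) For every $(F,\mu)\in\mathcal M$, and even if $F$ is given, $\mathbb E\,\mathrm{Err}\ge c\min\{1,d^{-1/2}\}$.*

*(b) If $\Theta=[0,1]^q$ with $q\ge1$, $\lambda$ is uniform and $C_0$ is large enough, then $\sup_{\mathcal M}\mathbb E\,\mathrm{Err}\ge cn^{-2/q}$.*

**Remark 4.8.** For $d\ge1$ in the range (4.1), the minimax rate is therefore exactly $d^{-1/2}$, and the hidden traits and the unknown function cost only a constant factor. By (b), this fails once $d\gg n^{4/q}$. So for fixed $K$ the exponent in (4.1) has the correct order $1/q$. The same rates hold for the mixed-Hamming error of [20], which lies between the right side of (A.8) and $\sqrt K\,\mathrm{Err}$.

## 5 Examples

The first example shows that the model produces weak signal networks, and that no number of eigenvectors depending only on $K$ is enough. This is why $R$ must depend on $\mathcal M$.

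**Proposition 5.1.** *For all $M\ge K\ge2$ there is a model satisfying (A1)–(A5), with $q=1$ and with $\theta$ independent of $\pi$, that has the following properties.*

*(a) If $d/\log n\to\infty$, then $|\lambda^A_{K+1}/\lambda^A_K|\to1$ in probability.*

*(b) The $M+1$ leading eigenfunctions of $W$ on $L^2(\mu)$ depend on $\theta$ alone. The same holds for the regularized Laplacian of this kernel, for every regularizer.*

The next result shows that three structural conditions cannot be dropped.

**Proposition 5.2.** *Drop one of the following: (a) condition (A5); (b) condition (A2); (c) condition (A1), together with the parts of the other conditions that refer to it. In each case there are one or two models satisfying the remaining conditions such that, for all $n$ and $\rho$, every estimator has $\mathbb E\,\mathrm{Err}\ge c$ in at least one of them.*

## 6 Discussion

Optimal estimation of mixed memberships in sparse networks requires neither a low-rank probability matrix nor a known form of degree correction. Pure nodes distinguish the communities from the other hidden coordinates, and neutral nodes allow those coordinates to be removed.

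The result has limits. The class $\mathcal M$ does not contain every DCMM model: it excludes severe degree heterogeneity, growing $K$, and designs with finitely many mixed membership vectors. Categorical traits are excluded because $\Theta$ is connected. Outside the range (4.1), our upper and lower bounds do not match, and the minimax rate there remains open. Finally, Mixed-NC is designed for the proof. Its constants are large, and we have not tested it on data.

## Appendix A: Proofs

We first record some consequences of (A1). For $\pi,\tilde\pi\in\Sigma$,
$$\pi'P\tilde\pi=s_0+(\pi-\omega)'P(\tilde\pi-\omega).$$
The number $s_0=\omega'P\omega$ is interior to $I$, because $\omega>0$ and $P$ is not constant. If $w\perp\mathbf 1$, then $\omega'Pw=0$, so $Pw$ is a multiple of $\mathbf 1$ only when $w=0$. By equivalence of norms, for $w\perp\mathbf 1$,
$$\max_k(Pw)_k-\min_k(Pw)_k\asymp\|w\|,\qquad\max_{v\perp\mathbf 1,\ \|v\|=1}w'Pv\ge c\|w\|.\tag{A.1}$$
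Also, the lower bound on $\lambda$ implies that $\mathcal U$ is covered by $Ct^{-D}$ balls of radius $t\le1$.

### A.1 Proof of Lemma 4.1

Until the paragraph headed "The embedding", constants do not depend on $R$.

*Types are separated by their profiles.* Let $\mathcal S_0=\Theta\times\{\omega\}$. For $u\ne u^*$, define
$$\chi(\tilde u)=\frac{W(u,\tilde u)-W(u^*,\tilde u)}{\|u-u^*\|}.$$
By (A4), $\chi$ is bounded by $C$ and is $C$-Lipschitz. Let $\delta$ be the maximum of $|W(u,\cdot)-W(u^*,\cdot)|$ on $\mathcal S\cup\mathcal S_0$. By (3.2) and (A5), $\|\theta-\theta^*\|\le C\delta$. By (3.1),
$$|g(\theta,(P\pi)_k)-g(\theta^*,(P\pi^*)_k)|\le\delta.$$
Since $g$ is Lipschitz in $\theta$, (A4) gives $\|P(\pi-\pi^*)\|\le C\delta$. Thus $\|u-u^*\|\le C\delta$. It follows that $|\chi|\ge c$ on a ball of fixed radius centered in $\mathcal S\cup\mathcal S_0$.

By (A2), (A3), a finite covering and Hoeffding's inequality, all such balls contain at least $cm$ reference types, except with probability $Ce^{-cm}$. Condition on reference types with this property. Viewing $\chi$ as a vector indexed by $V_1$, we obtain
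$$\|\chi\|\ge c\sqrt m\qquad\text{for all }u\ne u^*.\tag{A.2}$$

*Concentration.* Let $\Omega=(\rho W(u_j,u_l))_{j,l\in V_1}$, including the diagonal. We have $g(\theta,s_0)\ge(s_0-\min I)/C_0>0$. Hence, taking the fixed radius small enough, $W\ge c$ on a product of two balls of the above kind. The expected number of reference edges is therefore of order $md$. Chebyshev's inequality gives $\hat d\asymp d$, except with probability $C/(md)$.

We use Theorem 1.1 of [18] in the following form. Consider a graph on $m$ nodes with independent edges, and let $d_*$ be $m$ times its largest edge probability. With probability at least $1-1/m$, the following holds for every set of at most $10m/d_*$ nodes. If the edges at these nodes are deleted, the resulting matrix is within $C(\sqrt{d_*}+\sqrt{d^\circ})$ of the expected adjacency matrix in spectral norm, where $d^\circ$ is its maximum degree.

Here $d_*\asymp d$. For large $d$, Chernoff's bound shows that a given node has degree above $cd^{3/2}$ with probability at most $e^{-d}$. By Markov's inequality, Step 1 trims at most $10m/d_*$ nodes, except with probability $Cde^{-d}$. So, with probability at least $1-C/d$,
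$$\|A^\circ-\Omega\|\le Cd^{3/4}.$$

*The groups.* Partition $\mathcal U$ into at most $R$ sets of diameter at most $CR^{-1/D}$. Replace the type in each row of $\Omega$ by a representative of its set. This gives a matrix $\Omega_R$ with at most $R$ distinct rows and $\|\Omega-\Omega_R\|_F\le CdR^{-1/D}$.

Let $\hat\Omega$ be the best rank-$R$ approximation of $A^\circ$. Comparing it with $\Omega_R$ gives
$$\|\hat\Omega-\Omega\|_F^2\le\|\Omega_R-\Omega\|_F^2+2\sqrt{2R}\,\|A^\circ-\Omega\|\,\|\hat\Omega-\Omega_R\|_F.$$
Hence $\|\hat\Omega-\Omega\|_F\le Cd\gamma$, where $\gamma=R^{-1/D}+\sqrt R\,d^{-1/4}$.

Let $H$ be the orthogonal projection onto vectors that are constant on each $G_r$. The rows clustered in Step 1 have the same mutual distances as the rows of $\hat\Omega$. Therefore $\|\hat\Omega-H\hat\Omega\|_F^2\le10\|\hat\Omega-\Omega_R\|_F^2$, and so $\|\Omega-H\Omega\|_F\le Cd\gamma$.

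For any matrix $Y$ with rows $Y_j$,
$$\|Y-HY\|_F^2=\sum_r\frac1{2|G_r|}\sum_{j,l\in G_r}\|Y_j-Y_l\|^2,$$
where empty groups are omitted. Applying (A.2) to the pair $u_j,u_l$ gives
$$|\chi_j-\chi_l|\le C\|u_j-u_l\|\le \frac{C\|\Omega_j-\Omega_l\|}{\rho\sqrt m}.$$
It follows that $\|\chi-H\chi\|\le C\gamma\sqrt m$. Taking $R$ and then $d$ large, (A.2) yields $\|H\chi\|\ge c\sqrt m$.

*The embedding.* We now have
$$\sum_r\Big|\sum_{j\in G_r}\chi_j\Big|=\|H\chi\|_1\ge\frac{\chi'H\chi}{\|\chi\|_\infty}\ge cm.$$
The left side is also at most $Cm$. Since $\hat d\asymp m\rho$, this proves (4.2).

Given $u_i$, each coordinate of $\hat d\hat X_i$ is a sum of independent Bernoulli variables with total mean at most $Cd$. Bernstein's inequality and $d\epsilon^2\ge c$ give (4.3). ∎

### A.2 Proof of Lemma 4.2

By the choice of $x_a$, every $u\in\mathcal U$ satisfies $\|\psi(u)-\psi(x_a)\|\le2\|z_a-\psi(u)\|$. With (4.2), this gives
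$$y_a+\|u-x_a\|\le C\|z_a-\psi(u)\|.\tag{A.3}$$
Let $\zeta=\|\hat X_i-\psi(u_i)\|$. On the event $\hat X_i\in a$, we get $y_a+\|u_i-x_a\|\le C(\zeta+\epsilon)$.

(a) By (4.3), $\sum_ap_av_a^2\le C\,\mathbb E(\zeta+\epsilon)^2\le C\epsilon^2$. Choose $\ell=C\log(1/\epsilon)$ so that $\Pr(\zeta>\ell\epsilon)\le\epsilon^{D+5}$. A large cell then has
$$v_a^2\le C\ell^2\epsilon^2+C\epsilon^{D+5}/p_a\le C\ell^2\epsilon^2.$$
The $\ell\epsilon$-neighborhood of $\psi(\mathcal U)$ meets at most $C\epsilon^{-D}\ell^R$ cells. So the cells that are not large have total probability at most $C\epsilon^3\ell^R+\epsilon^{D+5}\le C\epsilon^2$.

(b), (c) By (4.3),
$$\Pr(\hat X_i\in a\mid u_i=u)\le C\exp\{-c(y_a+\|u-x_a\|)/\epsilon\}.$$
If a measure $\nu$ satisfies $\nu(B(x,t))\le Ct^h$ for all $t>0$, then summing over shells of width $\epsilon$ gives
$$\int\big(1+\|u-x\|^2/\epsilon^2\big)e^{-c\|u-x\|/\epsilon}\,d\nu(u)\le C\epsilon^h.$$
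Apply this at $x_a$ to the mixed part of $\mu$ with $h=q+\kappa$, and to the pure part with $h=q$. For the pure part, first use half of the exponent to extract a factor depending on $\mathrm{dist}(x_a,\mathcal S)$. We obtain
$$p_a(1+v_a^2/\epsilon^2)\le C\epsilon^qe^{-cy_a/\epsilon}\big(\epsilon^\kappa+e^{-c\,\mathrm{dist}(x_a,\mathcal S)/\epsilon}\big).\tag{A.4}$$
If $a$ is central, we can instead use $h=D$ for all of $\mu$:
$$p_a(1+v_a^2/\epsilon^2)\le C\epsilon^De^{-cy_a/\epsilon}.\tag{A.5}$$
These bounds prove (b).

If $p_a\ge\epsilon^q/T$ and $T\epsilon^\kappa\le c$, the term $\epsilon^\kappa$ in (A.4) can be absorbed into the left side. We get $v_a^2\le CT\epsilon^2$ and $y_a+\mathrm{dist}(x_a,\mathcal S)\le C\epsilon\log(CT)$. The central case follows in the same way from (A.5).

(d) Let $h=q$ in the first case and $h=D$ in the second. Then $\mu(B(x,\epsilon))\ge c\epsilon^h$. By (4.2) and (4.3), $\hat X_i$ falls within $C\epsilon$ of $\psi(x)$ with probability at least $c\epsilon^h$. This ball meets a bounded number of cells, so one of them has $p_a\ge c\epsilon^h$. By (A.3), it has $y_a+\|x_a-x\|\le C\epsilon$. In the second case it is therefore central. Part (c) gives $v_a\le C\epsilon$. ∎

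### A.3 Proof of Lemma 4.3

The vector $\hat X_i$ takes at most $(m+1)^R$ values. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
$$cnp_a-C\log n\le n_a\le Cnp_a+C\log n\qquad\text{for all }a.$$
By (4.4), $n\epsilon^{D+3}\ge c\epsilon^{-D-5}\log n$. This proves the claims about $n_a$.

Condition on the cell of every target. The types are then independent, with law $\mu_a$ in cell $a$. Fix large cells $a$ and $\alpha$, possibly equal. The average of $W(u_i,u_j)$ over their pairs of distinct nodes has mean $\iint W\,d\mu_a\,d\mu_\alpha$. By the bounded differences inequality, except with probability $n^{-4}$ it deviates from this mean by at most
$$C\sqrt{\frac{\log n}{n\epsilon^{D+3}}}\le C\epsilon^2.$$

Now condition on the types as well. Edges between targets were not used to form the cells, so they are still independent Bernoulli variables. By (4.4), the number $N$ of pairs satisfies
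$$N\rho\ge cnd\epsilon^{2D+6}\ge c\epsilon^{-4}\log n.$$
By Bernstein's inequality, $\hat W_{a\alpha}$ is within $C\epsilon^2$ of the average of $W$, except with probability $n^{-4}$. There are at most $\epsilon^{-D-3}\le n$ large cells, so a union bound finishes the proof. ∎

### A.4 Proof of Lemma 4.4

(a) By Lemmas 4.2(b,d) and 4.3, $\max_an_a\asymp n\epsilon^q$. For large $b$, every $a(x)$ with $x\in\mathcal S$ is therefore a core cell. Conversely, a core cell $\alpha$ has at least $cn\epsilon^q/b$ nodes. It is thus large, with $p_\alpha\ge c\epsilon^q/b$. Lemma 4.2(c) gives a pure type $x$ such that
$$v_\alpha+y_\alpha+\|x_\alpha-x\|\le Cb\epsilon.$$
Since $Cb\epsilon<\sqrt\epsilon$, Step 3 joins $\alpha$ to $a(x)$.

Any two points of the connected set $\mathcal S_k$ are linked by a chain in $\mathcal S_k$ with steps of length at most $\epsilon$. So the cells $a(x)$, $x\in\mathcal S_k$, lie in one component. Core cells near different sets $\mathcal S_k$ have centers at distance at least $c$, by (4.2), and are not joined. This proves (a).

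(b) Let $a$ be large. By part (a), (4.5) and (3.1),
$$t_k(a)=g(\theta^a,(P\pi^a)_k)+O(v_a+b\epsilon).$$
Conditions (A4) and (A.1) then give
$$c\|\pi^a-\omega\|-C(v_a+b\epsilon)\le\mathrm{sp}(a)\le C(\|\pi^a-\omega\|+v_a+b\epsilon).\tag{A.6}$$
If $\|\pi-\omega\|\le b\epsilon$, the cell $a(\theta,\pi)$ has spread at most $Cb\epsilon\le b^2\epsilon$. It is thus a candidate, with at least $cn\epsilon^D$ nodes.

Every large candidate is central, by (A.6) and Lemma 4.2(a). It therefore has at most $Cn\epsilon^D$ nodes, as does every cell that is not large. So the largest candidate has size of order $n\epsilon^D$, and for large $b$ the cells $a(\theta,\pi)$ above are neutral.

Conversely, a neutral cell $\alpha$ has at least $cn\epsilon^D/b$ nodes. It is thus large and central, with $p_\alpha\ge c\epsilon^D/b$. Lemma 4.2(c) gives $v_\alpha+y_\alpha\le Cb\epsilon$. Then (A.6) gives $\|\pi^\alpha-\omega\|\le Cb^2\epsilon$. ∎

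### A.5 Proof of Lemma 4.5

Fix a large cell $a$ and put $\delta=\epsilon+v_a$.

*Matching the traits.* For any large cell $a^*$ and any $\alpha\in\mathcal Z$, (4.5), (3.2) and Lemma 4.4(b) give
$$\hat W_{a^*\alpha}=F(\theta^{a^*},\theta^\alpha,s_0)+O_b(\epsilon+v_{a^*}).$$
The traits $\theta^\alpha$, $\alpha\in\mathcal Z$, form a $C\epsilon$-net of $\Theta$. So, by (A4) and (A5), every core cell $a^*$ satisfies
$$c\|\theta^a-\theta^{a^*}\|-O_b(\delta)\le\Delta(a,a^*)\le C\|\theta^a-\theta^{a^*}\|+O_b(\delta).$$
The cell $a(\theta^a,e_k)$ belongs to $\mathcal P_k$ and makes the right side $O_b(\delta)$. The minimizer in Step 5 therefore satisfies
$$\|x_{a_k}-(\theta^a,e_k)\|+v_{a_k}=O_b(\delta).$$

*Linearizing at a neutral pair.* Let $(\alpha,\beta)$ be a pair allowed in (3.4). By Lemma 4.4(b) and (4.2), $\|x_\alpha-x_\beta\|=O_b(\epsilon)$. So both $\mu_\alpha$ and $\mu_\beta$ have second moment $O_b(\epsilon^2)$ about the point $(\theta^\alpha,\omega)$. Let $(\vartheta_{\alpha\beta},v_{\alpha\beta})$ be the mean of $\mu_\alpha$ minus the mean of $\mu_\beta$. Its norm is $O_b(\epsilon)$.

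Expand $W(u,\cdot)$ about $(\theta^\alpha,\omega)$. The constant terms cancel, and uniformly in $u$,
$$\int W(u,\tilde u)\,d(\mu_\alpha-\mu_\beta)(\tilde u)=L(u)+O_b(\epsilon^2).$$
Here $L$ is (3.3), with $\tilde\theta=\theta^\alpha$ and direction $(\vartheta_{\alpha\beta},v_{\alpha\beta})$. By (A4), the Lipschitz constant of $L$ is $O_b(\epsilon)$. Integrating over $u$ and using (4.5), we get
$$\hat W_{a\alpha}-\hat W_{a\beta}=L(\theta^a,\pi^a)+O_b(\epsilon\delta),\qquad \hat W_{a_k\alpha}-\hat W_{a_k\beta}=L(\theta^a,e_k)+O_b(\epsilon\delta).$$
Since $L(\theta^a,\cdot)$ is affine, the expression inside the absolute value in (3.4) equals
$$\partial_sF(\theta^a,\theta^\alpha,s_0)\,(\pi^a-\pi)'Pv_{\alpha\beta}+O_b(\epsilon\delta),\tag{A.7}$$
uniformly in $\pi\in\Sigma$ and in the pair. Taking $\pi=\pi^a$ shows that the optimal value of (3.4) is $O_b(\epsilon\delta)$.

*Some pair detects the error.* For small $t>0$, (A4) gives
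$$ct\le g(\theta^a,s_0+t)-g(\theta^a,s_0)\le t\max_{\tilde\theta\in\Theta}\partial_sF(\theta^a,\tilde\theta,s_0)+Ct^2.$$
So there is a $\theta_0\in\Theta$ with $\partial_sF(\theta^a,\theta_0,s_0)\ge c$.

Put $w=\pi^a-\hat\pi^a$. By (A.1), choose a unit vector $v\perp\mathbf 1$ with $w'Pv\ge c\|w\|$. Take
$$\alpha=a(\theta_0,\omega+b\epsilon v),\qquad\beta=a(\theta_0,\omega).$$
Both cells are neutral, and their centers are within $Cb\epsilon\le b^2\epsilon$. The pair is therefore allowed in (3.4).

By Lemma 4.2(d), $\theta^\alpha=\theta_0+O(\epsilon)$ and $v_{\alpha\beta}=b\epsilon v+O(\epsilon)$, with constants that do not depend on $b$. For large $b$, the main term of (A.7) at $\pi=\hat\pi^a$ is thus at least $c\epsilon\|w\|$. Hence $c\epsilon\|w\|\le O_b(\epsilon\delta)$, which is the claim. ∎

### A.6 Proof of Theorem 4.6

Since $\mathrm{Err}\le\sqrt2$, we may assume that $\epsilon_n$ is small. Consider the first run. The events of Lemmas 4.1 and 4.3 fail with total probability at most $C/d\le C\epsilon_n^2$. On these events $\hat K=K$. By Lemma 4.5, a target $i$ in cell $a$ then satisfies
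$$\|\hat\pi_i-\pi_i\|^2\le O_b(\epsilon^2+v_a^2)+2\|u_i-x_a\|^2+2\cdot\mathbf 1\{a\text{ is not large}\}.$$
Given the reference data, the right side has expectation $O_b(\epsilon_n^2)$, by Lemma 4.2(a). The same argument applies to the second run.

It remains to check the alignment. Let $E_1,E_2$ be the Frobenius errors of the two runs under their correct labelings. Except with probability $Ce^{-cn}$, the set $V_3$ contains at least $cn$ pure nodes of each community.

If the alignment is correct, the total squared error is at most $E_1^2+E_2^2$. If it is wrong, the triangle inequality gives
$$\|\Pi_{V_3}O-\Pi_{V_3}\|_F\le2(E_1+E_2)$$
for a permutation matrix $O$ other than the identity. The left side is at least $c\sqrt n$. The total squared error is at most $2n$, and hence again at most $C(E_1^2+E_2^2)$. Taking expectations proves the theorem. ∎

### A.7 Proof of Theorem 4.7

Let $\mathrm{pur}(\pi)=\max_k\pi(k)$ be the purity, which does not depend on the labeling. We may take the estimator to have $K$ columns, and then
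$$\mathrm{Err}(\hat\Pi)\ge\frac1n\sum_i|\mathrm{pur}(\hat\pi_i)-\mathrm{pur}(\pi_i)|.\tag{A.8}$$
It is therefore enough to bound the risk of estimating the purity of one node, say node 1.

Label the communities so that $\omega(1)$ is maximal. Let $B_1$ be a small ball in $\Sigma$ about $\omega+\frac{r_0}4(e_1-\omega)$. On a neighborhood of $B_1$ contained in $B_0$, we have $\mathrm{pur}(\pi)=\pi(1)\ge\omega(1)+c$.

(a) Fix $\theta_1$ and all other types. For $\pi\in B_1$, compare $\pi_1=\pi$ with $\pi_1=\pi+h(e_1-e_2)$, where $h>0$ is small. The function
$$f_j(t)=W\big((\theta_1,\pi+t(e_1-e_2)),u_j\big)$$
is nonnegative and has bounded first and second derivatives on a fixed neighborhood of $[0,h]$. For large $C$ and $t\in[0,h]$,
$$0\le f_j\big(t-\dot f_j(t)/C\big)\le f_j(t)-\dot f_j(t)^2/(2C).$$
So $\sqrt{f_j}$ is Lipschitz on $[0,h]$. All edge probabilities are at most $1/2$, so the squared Hellinger distance between the two laws of $A$ is at most $Cn\rho h^2$.

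Take $h=c\min\{1,d^{-1/2}\}$, so that the total variation distance is at most $1/2$. The two conditional risks then sum to at least $h/2$. Integrate over the other types and over $(\theta_1,\pi)\in\Theta\times B_1$. The lower density bound in (A3) gives a risk of at least $ch$.

(b) Let $\nu_0$ put half its mass uniformly on the vertices of $\Sigma$ and half uniformly on $\Sigma$. Take $\mu=\lambda\otimes\nu_0$. Split $\Theta$ into cubes of side $h=1/\lceil n^{1/q}\rceil$.

Fix a smooth function $\varphi$ with values in $[0,1]$, supported inside the unit cube and equal to 1 on the concentric cube of side $1/2$. Let $\varphi_l$ be its rescaling to the $l$-th cube. For a binary vector $\sigma$, define
$$\xi_\sigma=1-\gamma h^2\sum_l\sigma_l\varphi_l,\qquad F_\sigma(\theta,\tilde\theta,s)=C_1+\theta'\tilde\theta+\xi_\sigma(\theta)\xi_\sigma(\tilde\theta)(s-s_0).$$
Here $\gamma$ is a small constant, and $C_1$ is chosen to make $F_\sigma$ positive. The first two derivatives of $\xi_\sigma$ are bounded uniformly in $n$ and $\sigma$. So $(F_\sigma,\mu)\in\mathcal M$ when $C_0$ is large.

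Give $\sigma$ the uniform prior. For every $i$, reveal $\theta_i$ and
$$\pi_i^*=\omega+\xi_\sigma(\theta_i)(\pi_i-\omega).$$
These determine all edge probabilities, so $A$ carries no further information.

With probability at least $c$, node 1 is the only node in its cube $l$, $\varphi_l(\theta_1)=1$, and $\pi_1^*\in B_1$. On this event the posterior odds of $\sigma_l=1$ are $(1-\gamma h^2)^{-(K-1)}\asymp1$. The two possible values of $\pi_1$ are
$$\pi_1^*\qquad\text{and}\qquad\omega+\frac{\pi_1^*-\omega}{1-\gamma h^2}.$$
Their purities differ by at least $ch^2$. The Bayes risk is therefore at least $ch^2\ge cn^{-2/q}$. ∎

### A.8 Proof of Proposition 5.1

Let $\theta$ be uniform on $[0,1]$ and independent of $\pi\sim\nu_0$. Let $\phi_1,\dots,\phi_M$ be the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,M$. Choose $\gamma\in(0,1)$ so small that
$$J(\theta,\tilde\theta)=1+\gamma\sum_{j=1}^M\phi_j(\theta)\phi_j(\tilde\theta)\ge\tfrac12.$$
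Let $P$ have diagonal entries $1+\gamma/2$ and all other entries 1, and take $F=J(\theta,\tilde\theta)s$. Then $\omega=\mathbf 1/K$ and $s_0=1+\gamma/(2K)$. Conditions (A1)–(A4) are immediate. Condition (A5) holds because $\phi_1$ is linear and nonconstant, and
$$\|J(\theta,\cdot)-J(\theta^*,\cdot)\|_{L^2}\ge\gamma|\phi_1(\theta)-\phi_1(\theta^*)|.$$

The operator $W$ is the tensor product of $J$ and the kernel $s_0+\frac\gamma2(\pi-\omega)'(\tilde\pi-\omega)$. The latter has eigenvalue $s_0$ on constants, and its other eigenvalues lie in $[0,\gamma/2]$. So the leading eigenvalues of $W$ are $s_0$, followed by $\gamma s_0$ with multiplicity $M$, and their eigenfunctions depend only on $\theta$. The degree function $\int W(u,\cdot)\,d\mu=s_0$ is constant, so every regularized Laplacian is a multiple of $W$. This proves (b).

The kernel has finite rank. By the law of large numbers, the nonzero eigenvalues of $(W(u_i,u_j)/n)_{i,j}$ converge to those of $W$. If $d/\log n\to\infty$, the matrix Bernstein inequality gives $\|A-(\rho W(u_i,u_j))_{i,j}\|=o(d)$ in probability. Since $2\le K<K+1\le M+1$, both $\lambda_K^A/d$ and $\lambda_{K+1}^A/d$ tend to $\gamma s_0$. ∎

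### A.9 Proof of Proposition 5.2

In each case we use (A.8).

(a) Let $\theta$ be uniform on $[1,2]$ and independent of $\pi\sim\nu_0$. Take $F=C_1+\theta\tilde\theta(s-s_0)$. The network depends on node $i$ only through $\theta_i(\pi_i-\omega)$. Given a small nonzero value of this vector, $\theta_i$ still has a positive density on $[1,2]$. With positive probability, the purity therefore has a nondegenerate conditional law, which does not depend on $n$ or $\rho$.

(b) Let $\Theta=\Sigma$, let $\theta$ and $\pi$ be independent and uniform on $\Sigma$, and take $F=C_1+\theta'P\tilde\theta+s$. Exchanging $\theta_i$ with $\pi_i$ for all $i$ preserves their joint law with $A$. Any estimator thus has the same risk for $\mathrm{pur}(\theta_i)$ as for $\mathrm{pur}(\pi_i)$. The two risks sum to at least $\mathbb E|\mathrm{pur}(\theta_i)-\mathrm{pur}(\pi_i)|>0$.

(c) Let $K=2$, let $\Theta$ be a point, and let $\pi\sim\nu_0$. Put $z=1+\pi(2)\in[1,2]$. The first model has
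$$P=\mathbf 1\mathbf 1'+ww',\qquad w=(1,2)',\qquad F(s)=s.$$
The second has memberships $\pi^*(2)=(z^2-1)/3$ and
$$P^*=\mathbf 1\mathbf 1'+w^*w^{*\prime},\qquad w^*=(1,4)',\qquad F^*(s)=1+\sqrt{s-1}.$$
Both links are smooth with positive slope on their intervals. The pure nodes are the same in the two models, and the mixed memberships have densities bounded above and below. Both models give the edge probabilities $\rho(1+z_iz_j)$. The two risks therefore sum to at least $\mathbb E|\mathrm{pur}(\pi_i)-\mathrm{pur}(\pi_i^*)|>0$. ∎
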